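\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uG}{\underline{G}}
\newcommand{\tN}{\widetilde N}
\newcommand{\tM}{\widetilde M}

\title{Convergence Rates of Frank--Wolfe Self-Play\\ for General Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frank--Wolfe Self-Play (FWSP) is a parameter-free method for the zero-sum game that governs pure exploration in bandits. Liu, Qin, and You proved that its value converges for best-arm identification, without a rate. We prove that its duality gap is $O(n^{-1/(K+|\X|+1)}\log n)$ for general tasks with $K$ arms, a finite set $\X$ of convex scenarios, and bounded gradients. The constant is explicit, ties may be broken arbitrarily, and the payoff may be nondifferentiable at the equilibrium. For best-arm identification we obtain more. In unstructured bandits, the iterates converge at the optimal rate $O(1/n)$ and the value at rate $O(1/n^2)$. In $d$-dimensional linear bandits, the gap is $O(n^{-1/\min\{2K-2,\,d(d+1)\}})$, while a known example rules out any exponent above $1/d$. The general bound tolerates inexact steps. We use this to prove that the posterior-sampling version of FWSP converges almost surely, at a polynomial rate, in Gaussian linear bandits.
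\end{abstract}

\section{Introduction}

In pure exploration, an experimenter samples $K$ noisy arms in order to answer a question about an unknown parameter $\theta$. The best achievable performance is described by a zero-sum game \citep{chernoff,gk,russo}. The experimenter chooses sampling proportions $p$. A skeptic chooses a distribution $\mu$ over a finite set $\X$ of scenarios, each of which would change the answer. If $D_x(p)$ is the information that $p$ gathers against scenario $x$, the payoff and the value are
\[
F(p,\mu)=\sum_{x\in\X}\mu_xD_x(p),\qquad F^*=\max_{p}\min_{\mu}F(p,\mu).
\]
\citet{lqy} proposed to solve this game by Frank--Wolfe Self-Play (FWSP):
\begin{equation}\label{eq:fwsp}
\begin{aligned}
p_{n+1}&=\frac{np_n+e_{i_n}}{n+1},& i_n&\in\arg\max_i\,[\nabla_pF(p_n,\mu_n)]_i,\\
\mu_{n+1}&=\frac{n\mu_n+e_{x_n}}{n+1},& x_n&\in\arg\min_x D_x(p_n).
\end{aligned}
\end{equation}
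Their main theorem states that $F(p_n,\mu_n)\to F^*$ for best-arm identification (BAI) in unstructured exponential-family bandits and in Gaussian linear bandits.

Their proof compares the iterates with a differential inclusion. The comparison rests on compactness, so it gives no rate. It also uses arguments specific to BAI to show that the flow leaves the points where $F$ is nonsmooth. They list rates for \eqref{eq:fwsp}, and the analysis of a version that learns $\theta$, as open problems. We address both by working entirely in discrete time. Our main finding is:
\begin{center}
\emph{FWSP converges at a polynomial rate, even when the equilibrium is a nonsmooth point.}
\end{center}

\subsection{Contributions}

\paragraph{A rate for general tasks.}
Theorem~\ref{thm:main} bounds the duality gap by $300K^2L\,n^{-1/(K+|\X|+1)}\log(1+n)$ for every $n$, where $L$ is a regularity constant of the payoffs. It covers both settings of \citet{lqy}, as well as best-$k$ identification, thresholding, and every Gaussian task with polyhedral scenarios. No exponent independent of the size of the game is possible.

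\paragraph{Sharper rates for BAI.}
In linear bandits, the exponent can be taken to depend on the dimension alone (Theorem~\ref{thm:linear}). In unstructured bandits, the sample counts stay within a constant of the optimal counts forever (Theorem~\ref{thm:regular}). No rule that pulls one arm per round can improve this order.

\paragraph{Convergence of the learning algorithm.}
In Gaussian linear bandits, the posterior-sampling algorithm of \citet{lqy} has a polynomially vanishing gap almost surely, and its posterior error probability decays with exponent $F^*$ (Theorem~\ref{thm:learn}). It needs no forced exploration after one pull of each arm.

\paragraph{A backward window argument.}
The unnormalized gap grows little over a window in which every action that was played was also played near the end. We find such windows by the pigeonhole principle. To handle nonsmoothness, we measure their length by a clock that runs faster when a rarely sampled arm is pulled.

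\subsection{Related Work}

For bilinear payoffs, FWSP is fictitious play. The idea that recently played actions have nearly tied scores is due to \citet{robinson}, and \citet{shapiro} extracted the rate $O(n^{-1/(K+|\X|-2)})$ from her induction. Our argument is a nonlinear and nonsmooth descendant of theirs. Our potential is a rescaling of the Lyapunov function of \citet{lqy}, which has its roots in \citet{harris} and \citet{hs}. The lower bounds we quote are due to \citet{dp} and \citet{alw}.

For nonlinear problems, \citet{gidel} obtain rates under strong convexity assumptions, and \citet{cm} for a smoothed oracle. \citet{hough} proves convergence of Frank--Wolfe for every monotone $C^1$ variational inequality, and leaves the rate on polytopes open. \citet{harks} proves an $O(1/n)$ rate on polytopes when the operator is $C^1$ and its Jacobian is coercive along the optimal face. Neither result implies ours. Our operator need not be continuous. Moreover, $F$ is linear in $\mu$, so coercivity fails whenever two scenarios are active, as in every unstructured BAI problem with $K\ge3$. In Theorem~\ref{thm:regular} we first identify the optimal face and linearize, as \citet{harks} does; the remaining steps are different.

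Other solvers for the game use no-regret learners or enlarged subdifferentials, together with tracking \citep{menard,dkm,wtp}. We do not claim that FWSP is faster than these. Optimal posterior convergence has been proved for top-two rules in unstructured bandits \citep{russo,shang,qy}, and for a different algorithm in linear bandits \citep{ljj}. From the top-two literature we borrow the use of Gaussian tail ratios and of the conditional Borel--Cantelli lemma.

\paragraph{Notation.}
We write $\Delta_K$ and $\Delta_\X$ for the two simplices, $e_i$ for a coordinate vector, and $\|v\|_V^2=v^\top Vv$. An \emph{action} is an arm or a scenario, so there are $m=K+|\X|$ actions. Time intervals consist of integers, and $0/0=0$. Implicit constants may depend on the instance.

\paragraph{Organization.}
Section~\ref{sec:case} gives two examples. Sections~\ref{sec:form} and~\ref{sec:alg} define the payoffs and the dynamics. Section~\ref{sec:conv} contains the rates and Section~\ref{sec:learn} the learning result. Longer proofs are in Section~\ref{sec:proofs}.

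\section{A Case Study on Gaussian Bandits}\label{sec:case}

In \emph{linear BAI}, there are $K\ge2$ distinct features $a_i$ spanning $\R^d$. Arm $i$ has law $\mathcal N(a_i^\top\theta,\sigma_i^2)$, the best arm $I^*$ is unique, and $\X=[K]\setminus\{I^*\}$. For $N\in\R^K_{\ge0}$, put
\[
\delta_x=a_{I^*}-a_x,\qquad \gamma_x=\delta_x^\top\theta,\qquad V_N=\sum_iN_i\sigma_i^{-2}a_ia_i^\top .
\]
Then $D_x(N)=\inf\{\frac12v^\top V_Nv:\delta_x^\top v\ge\gamma_x\}$. When $V_N$ is invertible,
\begin{equation}\label{eq:lin}
D_x(N)=\frac{\gamma_x^2}{2\delta_x^\top V_N^{-1}\delta_x},\qquad
\partial_iD_x(N)=\frac{\gamma_x^2\,(a_i^\top\zeta_N(\delta_x))^2}{2\sigma_i^2},\qquad
\zeta_N(\delta)=\frac{V_N^{-1}\delta}{\delta^\top V_N^{-1}\delta}.
\end{equation}

\begin{example}[The exponent must depend on the size]\label{ex:slow}
Let $d\ge2$, $K=d+1$, $\theta=\one$, $\sigma_i=1$, $a_i=-e_i$ for $i\le d$, and $a_K=0$. This extends Example~3 of \citet{lqy}. Here $D_x(p)=p_x/2$, so every run of fictitious play on the $d\times d$ identity matrix is a run of FWSP. By Theorem~2 of \citet{dp}, one such run has duality gap $\Omega(n^{-1/d})$ for infinitely many $n$.

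That run relies on adversarial tie-breaking. Outside BAI, ties are not needed. Gaussian scenarios that are single points realize every nonnegative payoff matrix. For each $k\ge2$, \citet{alw} give a matrix game with gap $\Theta(n^{-1/k})$ and no ties after the first round.
\end{example}

\begin{example}[A nonsmooth equilibrium]\label{ex:kink}
Take three unit-variance arms with mean zero, and ask whether the mean vector lies in $\{\vartheta:\vartheta_1\ge1,\ \vartheta_2+\vartheta_3\ge3/2\}$. There is one scenario, with payoff
\[
D(p)=\frac{p_1}{2}+\frac98\cdot\frac{p_2p_3}{p_2+p_3}\le\frac{p_1}{2}+\frac9{32}(p_2+p_3).
\]
The unique optimum is $e_1$, and $F^*=1/2$. In every neighborhood of $e_1$, the derivative $\partial_2D$ takes all values in $(0,9/8)$. So, unlike in BAI, near-optimal allocations need not lie in a region of bounded curvature.
\end{example}

\section{Problem Formulation}\label{sec:form}

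Let $y_i$, ranging over an open interval $\mathcal Y_i$, parameterize the law of arm $i$. Let $k_i(y_i)$ be the Kullback--Leibler divergence of the true law of arm $i$ relative to the law with parameter $y_i$. A scenario is a nonempty set $C_x\subseteq\prod_i\mathcal Y_i$, which also encodes any structure shared by the arms. Its payoff is
\begin{equation}\label{eq:payoff}
D_x(N)=\inf_{y\in C_x}\sum_iN_ik_i(y_i),\qquad N\in\R^K_{\ge0}.
\end{equation}
Our general result uses only the following properties.

\begin{assumption}\label{as:main}
Each $D_x$ is continuous, concave, and positively homogeneous of degree one on $\R^K_{\ge0}$, and is differentiable on $\R^K_{>0}$. There is $L>0$ such that, for all $x$, $i$, and $N,N'\in\R^K_{>0}$,
\[
0\le\partial_iD_x(N)\le L,\qquad
\sqrt{N_i'}\,\bigl|\partial_iD_x(N')-\partial_iD_x(N)\bigr|\le L\sum_j\Bigl|\sqrt{N_j'}-\sqrt{N_j}\Bigr| .
\]
\end{assumption}

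The second inequality permits discontinuous gradients on the boundary. It follows from convex scenarios and bounded gradients, which correspond to Assumptions~1 and~2 of \citet{lqy}.

\begin{proposition}\label{prop:verify}
Suppose each $C_x$ is convex, and each $k_i$ is $C^2$ with $k_i''>0$ and compact sublevel sets. Then \eqref{eq:payoff} is differentiable on $\R^K_{>0}$. If its gradient is bounded there for every $x$, Assumption~\ref{as:main} holds.
\end{proposition}

The condition on $k_i$ holds for every regular one-parameter exponential family in its natural parameter. It also holds for Gaussian, Bernoulli, and Poisson arms in the mean parameter.

The gradient is $(k_i(y_i))_i$ at the minimizer $y$. In unstructured BAI, best-$k$ identification, and thresholding, the minimizing means lie between true means, or between a true mean and the threshold. Hence the gradient is bounded. For Gaussian arms we use a theorem of \citet{stewart}: if $A$ has full column rank, then
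\begin{equation}\label{eq:stewart}
\sup\bigl\{\|(A^\top\Omega A)^{-1}A^\top\Omega\|:\ \Omega\text{ diagonal and positive definite}\bigr\}<\infty .
\end{equation}
If the closure of $C_x$ is a polyhedron, the minimizer is a weighted projection of the true mean vector onto the affine hull of one of finitely many faces. By \eqref{eq:stewart}, it is bounded. Thus Assumption~\ref{as:main} covers all Gaussian tasks with polyhedral scenarios, including linear BAI and Example~\ref{ex:kink}.

For $N\ge0$, let $\partial D_x(N)$ be the convex hull of all limits of $\nabla D_x(N^k)$ with $N^k\to N$ and $N^k\in\R^K_{>0}$. This set is nonempty, compact, and unchanged when $N$ is rescaled. Take limits and convex combinations in Assumption~\ref{as:main}, Euler's identity, and the concavity inequality. For $g\in\partial D_x(N)$ and $g'\in\partial D_x(N')$, this gives
\begin{gather}
g\in[0,L]^K,\qquad D_x(N)=g^\top N,\qquad D_x(N')\le g^\top N',\label{eq:super}\\
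\sqrt{N_i'}\,|g_i'-g_i|\le L\sum_j\Bigl|\sqrt{N_j'}-\sqrt{N_j}\Bigr|.\label{eq:hell}
\end{gather}

\section{Frank--Wolfe Self-Play with Exact and Inexact Steps}\label{sec:alg}

We describe the dynamics through counts. A \emph{trajectory} is a sequence
\[
N_0=0,\quad M_0=0,\qquad N_{t+1}=N_t+q_t,\quad M_{t+1}=M_t+\nu_t,\qquad q_t\in\Delta_K,\ \nu_t\in\Delta_\X .
\]
An action is \emph{played} in round $t$ if it has positive weight in $q_t$ or $\nu_t$. Set $p_t=N_t/t$ and $\mu_t=M_t/t$, and write $F(N,M)=\sum_xM_xD_x(N)$. The players' scores are
\[
\U_t=\sum_xM_{t,x}\,\partial D_x(N_t),\qquad W_t=(D_x(N_t))_{x\in\X}.
\]
Our potential is
\[
G_t=u_t-w_t,\qquad\text{where}\quad u_t=\min_{U\in\U_t}\max_iU_i,\quad w_t=\min_xW_{t,x}.
\]

\begin{definition}
Round $t$ is \emph{$\xi$-accurate} if each played scenario $x$ has $W_{t,x}\le w_t+\xi$, and each played arm $i$ has $U_i\ge\max_jU_j-\xi$ for some $U\in\U_t$, which may depend on $i$. An \emph{FWSP trajectory} is one whose rounds are all $0$-accurate.
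\end{definition}

FWSP trajectories include \eqref{eq:fwsp} and the set-valued discrete dynamics of \citet{lqy}, which allow mixed steps and Clarke gradients. Round $0$ is unconstrained, so every initial condition is covered.

By \eqref{eq:super}, each $W_{t,x}$ is nondecreasing and grows by at most $L$ per round. The same holds for $w_t$, and $0\le w_t\le u_t\le Lt$. The duality gap is
\[
\Gap_n=\max_{q\in\Delta_K}F(q,\mu_n)-\min_xD_x(p_n).
\]
Both $F^*$ and $F(p_n,\mu_n)$ lie between its two terms. Also, \eqref{eq:super} gives $F(q,M_t)\le u_t$ for $q\in\Delta_K$, and therefore
\begin{equation}\label{eq:gap}
n\,\Gap_n\le G_t+L(n-t)\qquad(0\le t\le n).
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{as:main}, every FWSP trajectory satisfies, for all $n\ge1$,
\[
|F(p_n,\mu_n)-F^*|\le\Gap_n\le300K^2L\;n^{-1/(K+|\X|+1)}\log(1+n).
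\]
\end{theorem}

This is the case $\eta=1/n$ of the following statement.

\begin{theorem}[Inexact steps]\label{thm:robust}
Let Assumption~\ref{as:main} hold, and let $1/n\le\eta\le1$. Suppose all but at most $\eta n$ of the rounds in $[0,n)$ are $L\eta n$-accurate. Then
\[
\Gap_n\le300K^2L\;\eta^{1/(m+1)}\log(1+1/\eta).
\]
\end{theorem}

The proof compares the potential at the two ends of a window (Section~\ref{sec:two}), selects windows on which it grows slowly (Section~\ref{sec:windows}), and sums over them (Section~\ref{sec:mainproof}).

\subsection{Comparing the Potential at Two Times}\label{sec:two}

For a window $[s,t)$, write $\tN=N_t-N_s$ and $\tM=M_t-M_s$. The first lemma holds for every trajectory and has no discretization error.

\begin{lemma}\label{lem:two}
For $s<t$ and $U\in\U_t$, we have $\tN^\top U-\tM^\top W_t\le(t-s)G_s$.
\end{lemma}
\begin{proof}
By \eqref{eq:super}, $\tN^\top U\le F(N_t,M_t)-F(N_s,M_t)$. By linearity, $\tM^\top W_t=F(N_t,M_t)-F(N_t,M_s)$. The difference is thus at most
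\[
F(N_t,M_s)-F(N_s,M_t)=\bigl[F(N_t,M_s)-F(N_s,M_s)\bigr]-\tM^\top W_s .
\]
The bracket is at most $(t-s)u_s$ by \eqref{eq:super}, and $\tM^\top W_s\ge(t-s)w_s$.
\end{proof}

If all actions played in the window have nearly optimal scores at time $t$, the left side is close to $(t-s)G_t$. In that case $G_t$ cannot be much larger than $G_s$.

\subsection{Selecting the Windows}\label{sec:windows}

Fix $n$ and $\eta$ as in Theorem~\ref{thm:robust}, and rescale so that $L=1$. Call a round \emph{good} if it is $\xi$-accurate with $\xi=\eta n$, and \emph{bad} otherwise. Put
\[
\epsilon=3\eta^{1/(m+1)},\qquad b=\lceil\eta n/\epsilon\rceil .
\]
If $\epsilon\ge1$, the theorem follows from $\Gap_n\le1$. So assume $\epsilon<1$. Then
\begin{equation}\label{eq:b}
b>\eta n\ge1,\qquad 2b\le4\eta n/\epsilon=4\cdot3^{-(m+1)}\epsilon^mn\le\epsilon n .
\end{equation}
For $0\le s<t\le n$, define a clock and an error budget by
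\[
h(s,t)=\sqrt n\sum_j\Bigl(\sqrt{N_{t,j}}-\sqrt{N_{s,j}}\Bigr),\qquad
E(s,t)=\sum_{r=s}^{t-1}\Bigl(2h(r,r+1)^2+\xi+n\one\{r\text{ bad}\}\Bigr).
\]
Both are additive over adjacent windows.

\begin{lemma}[The clock]\label{lem:clock}
For $0\le s<t\le n$ and $0<\ell\le t-s$,
\begin{gather}
t-s\le\sum_j\tN_j\sqrt{n/N_{t,j}}\le2h(s,t),\label{eq:h1}\\
\frac{h(s,t)^2}{t-s}\le2Kn\sum_j\log\frac{\ell+N_{t,j}}{\ell+N_{s,j}}.\label{eq:h2}
\end{gather}
If arm $i$ is played in a good round $r<t$, then for any choice of $g_x\in\partial D_x(N_t)$,
\begin{equation}\label{eq:transport}
\sum_xM_{r,x}g_{x,i}\ge u_r-\xi-h(r,t)\sqrt{n/N_{t,i}} .
\end{equation}
\end{lemma}
\begin{proof}
Arms with $N_{t,j}=0$ are omitted from the sums. For the others, $\sqrt{N_{t,j}}-\sqrt{N_{s,j}}$ lies between $\tN_j/(2\sqrt{N_{t,j}})$ and $\tN_j/\sqrt{N_{t,j}}$. Since $N_{t,j}\le n$, this gives \eqref{eq:h1}. By Cauchy--Schwarz it also gives $h(s,t)^2\le Kn\sum_j\tN_j^2/N_{t,j}$. Because $\tN_j\le\min\{N_{t,j},t-s\}$, we have $\tN_j(\ell+N_{t,j})\le2N_{t,j}(t-s)$. Hence
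\[
\frac{\tN_j^2}{N_{t,j}(t-s)}\le\frac{2\tN_j}{\ell+N_{t,j}}\le2\log\frac{\ell+N_{t,j}}{\ell+N_{s,j}},
\]
which proves \eqref{eq:h2}. Finally, accuracy provides $g'_x\in\partial D_x(N_r)$ with $\sum_xM_{r,x}g'_{x,i}\ge u_r-\xi$. Now \eqref{eq:hell} and $\sum_xM_{r,x}\le n$ give \eqref{eq:transport}.
\end{proof}

One pull of a rarely sampled arm can move the scores by order $n$, so we cannot treat $G_t$ as Lipschitz in $t$. We work instead with
\[
\uG_t=\min_{t-b\le r<t}G_r,\qquad b\le t\le n .
\]
The next two lemmas are proved in Section~\ref{sec:proofs}.

\begin{lemma}[Upward jumps do not persist]\label{lem:spike}
For $0\le\tau<t$ and $b\le t\le n$,
\[
\uG_t\le G_\tau+(t-\tau)+E(\tau,t)/b .
\]
\end{lemma}

\begin{lemma}[One step backward]\label{lem:window}
For every $t\in[\epsilon n,n]$ there is $s\in[0,t-2b]$ such that
\[
\uG_t\le\uG_{s+b}+12\epsilon\,\frac{h(s,t)^2}{t-s}+\frac{3E(s,t)}{b}.
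\]
\end{lemma}

\subsection{Proof of the Main Result}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Start from $t_0=n$. While $t_l\ge\epsilon n$, take $s_l$ from Lemma~\ref{lem:window} and set $t_{l+1}=s_l+b\le t_l-b$. The process ends at a time $t\in[b,\epsilon n)$, where $\uG_t\le\epsilon n$. Since $t_{l+2}\le s_l$, each round belongs to at most two windows $[s_l,t_l)$.

Let $\Lambda=\log(1+1/\eta)$. By \eqref{eq:h2} with $\ell=b$,
\[
\sum_l\frac{h(s_l,t_l)^2}{t_l-s_l}\le4K^2n\log(1+n/b)\le4K^2n\Lambda .
\]
Since $\eta n\ge1$, concavity gives $\log(1+n)\le\eta n\Lambda$. So \eqref{eq:h2} with $\ell=1$ yields
\[
E(0,n)\le4K^2n\log(1+n)+2\eta n^2\le\eta n^2(4K^2\Lambda+2)\le b\,\epsilon n(4K^2\Lambda+2).
\]
Summing Lemma~\ref{lem:window} over the windows,
\[
\uG_n\le\epsilon n\bigl(1+48K^2\Lambda+6(4K^2\Lambda+2)\bigr).
\]
By \eqref{eq:gap} and \eqref{eq:b}, $n\,\Gap_n\le\uG_n+\epsilon n$. As $K^2\Lambda\ge\log2$, we conclude that $\Gap_n\le\epsilon(72K^2\Lambda+14)\le100K^2\Lambda\epsilon$.
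\end{proof}

\subsection{Sharper Rates in BAI for Linear and Unstructured Bandits}

In BAI, Theorem~\ref{thm:main} eventually confines the iterates to a region where $F$ is smooth. There the window argument can use more structure.

\begin{theorem}[Linear bandits]\label{thm:linear}
In linear BAI, every FWSP trajectory satisfies
\[
\Gap_n=O(n^{-1/\kappa}),\qquad\kappa=\min\{2K-2,\ d(d+1)\}.
\]
\end{theorem}

For $K=d+1\ge3$, this theorem and Example~\ref{ex:slow} place the worst-case exponent between $1/(2d)$ and $1/d$. The slow example has no curvature. Our next result shows that curvature on the experimenter's side alone restores the rate $1/n$.

\begin{definition}
An equilibrium $(p^*,\mu^*)$, with supports $I$ and $Y$, is \emph{regular} if each $D_x$ agrees near $p^*$ with a $C^2$ function and:
\begin{enumerate}
\item[(R1)] $\partial_{p_i}F(p^*,\mu^*)<F^*$ for $i\notin I$, and $D_x(p^*)>F^*$ for $x\notin Y$;
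\item[(R2)] $H=(\partial_{p_i}\partial_{p_j}F(p^*,\mu^*))_{i,j\in I}$ is negative definite on $\{v\in\R^I:\one^\top v=0\}$;
\item[(R3)] $J=(\partial_iD_x(p^*))_{x\in Y,\,i\in I}$ has linearly independent rows.
\end{enumerate}
\end{definition}

\begin{theorem}[Bounded deviation from the optimal counts]\label{thm:regular}
Suppose Assumption~\ref{as:main} holds and $(p^*,\mu^*)$ is a regular equilibrium. Then every FWSP trajectory satisfies
\[
\Gap_n=O(1/n),\qquad\|N_n-np^*\|+\|M_n-n\mu^*\|=O(1).
\]
This applies to every unstructured BAI instance with a unique best arm in a regular one-parameter exponential family. For these instances, $|F(p_n,\mu_n)-F^*|=O(1/n^2)$.
\end{theorem}

The rate of $p_n$ in BAI is optimal. Pulling arm $i$ changes $N_n-np^*$ by $e_i-p^*$. So under any rule that pulls one arm per round, one of any two consecutive times has $n\|p_n-p^*\|_1\ge1-\max_ip_i^*>0$.

\section{Learning Algorithm}\label{sec:learn}

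We now consider Algorithm~1 of \citet{lqy} for linear BAI with unknown $\theta$, known variances, and a flat prior. We fix two details that their description leaves implicit. First, each arm is pulled once at the start, with arbitrary scenario choices. Second, scenarios are labeled by the challenging arm, and $\widehat M_{t,x}$ counts the rounds before $t$ in which $x\in[K]$ was the challenger.

The posterior is $\Pi_t=\mathcal N(\bar\theta_t,V_t^{-1})$, where $V_t=V_{N_t}$ and $\bar\theta_t$ is the weighted least-squares estimate. Each round $t\ge K$ has three steps.
\begin{enumerate}
\item Draw $\hat\theta_t\sim\Pi_t$, and let $j_t$ be its best arm.
\item Draw from $\Pi_t$ until some arm beats $j_t$. Let $x_t$ be any such arm, and set $\widehat M_{t+1}=\widehat M_t+e_{x_t}$.
\item With $\hat\delta_x=a_{j_t}-a_x$, pull an arm $i_t$ that maximizes
\[
\widehat U_{t,i}=\sum_{x\ne j_t}\widehat M_{t+1,x}\,\frac{(\hat\delta_x^\top\hat\theta_t)^2\,(a_i^\top\zeta_{N_t}(\hat\delta_x))^2}{2\sigma_i^2}.
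\]
\end{enumerate}
To obtain a trajectory of the true game, put $q_t=e_{i_t}$ and $\nu_t=e_{x_t}$, replacing $x_t$ by a fixed element of $\X$ whenever $x_t=I^*$. Let $\Alt(\theta)$ be the set of parameters under which $I^*$ is not the best arm.

\begin{theorem}\label{thm:learn}
For every linear BAI instance, almost surely,
\[
\Gap_n=O\Bigl(\bigl(\tfrac{\log n}{n}\bigr)^{1/(4K)}\log n\Bigr)
\qquad\text{and}\qquad
-\frac1n\log\Pi_n(\Alt(\theta))\to F^*.
\]
The implicit constant may depend on the sample path.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:verify}]
Replace $C_x$ by its closure in $\prod_i\mathcal Y_i$. For $N\in\R^K_{>0}$, the minimizer $y(N)$ exists and is unique, and locally in $N$ it stays in a compact set. Danskin's theorem gives $\partial_iD_x(N)=k_i(y_i(N))$. If these derivatives are at most $B$, all minimizers lie in the compact box $\prod_i\{k_i\le B\}$. On this box, $k_i''\ge\alpha>0$ and $|k_i'|\le\beta$ for some $\alpha,\beta$.

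Let $y=y(N)$ and $y'=y(N')$. Optimality of $y$ and strong convexity along $[y,y']$ give
\[
\sum_jN_j\bigl(k_j(y_j')-k_j(y_j)\bigr)\ge\frac\alpha2\sum_jN_j(y_j'-y_j)^2 .
\]
Add the same inequality with the roles exchanged. With $Z^2=\sum_j(N_j+N_j')(y_j'-y_j)^2$, we get
\[
\frac\alpha2Z^2\le\beta\sum_j|N_j'-N_j|\,|y_j'-y_j|
\le\beta Z\sum_j\frac{|N_j'-N_j|}{\sqrt{N_j+N_j'}}
\le\sqrt2\,\beta Z\sum_j\Bigl|\sqrt{N_j'}-\sqrt{N_j}\Bigr|.
\]
Since $\sqrt{N_i'}\,|k_i(y_i')-k_i(y_i)|\le\beta Z$, we may take $L=\max\{B,3\beta^2/\alpha\}$.

As an infimum of nondecreasing linear functions, $D_x$ is concave, homogeneous, nondecreasing, and upper semicontinuous. Hence $D_x(N)=\lim_{c\downarrow0}D_x(N+c\one)$, and the Lipschitz bound on the open orthant extends to its closure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
For every round $r<n$,
\begin{equation}\label{eq:progress}
F(N_{r+1},M_r)-F(N_r,M_r)\ge u_r-E(r,r+1).
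\end{equation}
For a bad round, the left side is nonnegative and the right side is not positive. For a good round, \eqref{eq:super} bounds the left side below by $\sum_iq_{r,i}\sum_xM_{r,x}g_{x,i}$ with $g_x\in\partial D_x(N_{r+1})$. Then \eqref{eq:transport} and \eqref{eq:h1} give \eqref{eq:progress}.

Let $\ell=t-\tau$ and $E=E(\tau,t)$. If $\ell\le b$, then $\uG_t\le G_\tau$, so assume $\ell>b$. Take $1\le k\le\ell$ and $s=t-k$. For $r\in[s,t)$, replacing $M_r$ by $M_s$ lowers the left side of \eqref{eq:progress} by at most $r-s$. The resulting terms telescope to $F(N_t,M_s)-F(N_s,M_s)\le ku_s$. Thus
\[
\sum_{r=s}^{t-1}u_r\le ku_s+\frac{k(k-1)}2+E.
\]
Since $w_r\ge w_s$, the averages $A_k=\frac1k\sum_{r=t-k}^{t-1}G_r$ satisfy
\begin{equation}\label{eq:avg}
A_k\le G_{t-k}+\frac{k-1}2+\frac Ek .
\end{equation}
For $k\ge2$, it follows that
\[
A_{k-1}-A_k=\frac{A_k-G_{t-k}}{k-1}\le\frac12+\frac{E}{k(k-1)}.
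\]
Sum this over $k=b+1,\dots,\ell$ and add \eqref{eq:avg} with $k=\ell$. The result is $\uG_t\le A_b\le G_\tau+\ell+E/b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
By \eqref{eq:b}, $t\ge2b$. Suppose first that some $s\in[0,t-2b]$ satisfies
\begin{equation}\label{eq:case}
t-s\le\epsilon\,\frac{h(s,t)^2}{t-s}+\frac{E(s,t)}b .
\end{equation}
Then Lemma~\ref{lem:spike}, with $\tau$ a minimizer of $G$ on $[s,s+b)$, proves the claim. From now on, assume that \eqref{eq:case} fails for all $s\in[0,t-2b]$.

\emph{Step 1: the clock has no large jumps.}
Taking $s=t-2b$ gives $h(t-2b,t)<2b/\sqrt\epsilon$. For every $s\le t-2b$, we also have
\[
2h(s,s+1)^2\le E(s,t)<b(t-s)\le(t-s)^2/2.
\]
By \eqref{eq:h1}, $h(s,s+1)\le(t-s)/2\le t-s-1\le2h(s+1,t)$. Therefore $h(s,t)\le3h(s+1,t)$.

\emph{Step 2: choice of the window.}
Let $\mathcal P(r)$ be the set of actions played in the good rounds of $[r,t)$. These sets are nested. Since $2b>\eta n$, the set $\mathcal P(t-2b)$ contains an arm and a scenario. Hence $[0,t-2b]$ splits into at most $m-1$ intervals $[s,\hat s]$ on which $\mathcal P$ is constant.

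Suppose $h(s,t)<h(\hat s,t)/\epsilon$ on each of them. Use Step~1 to pass between adjacent intervals. With \eqref{eq:b}, this gives
\[
h(0,t)\le3^{m-2}\epsilon^{-(m-1)}\cdot\frac{2b}{\sqrt\epsilon}\le\frac4{27}\,n\sqrt\epsilon .
\]
But $h(0,t)\ge\sqrt{nt}\ge n\sqrt\epsilon$. So there are $s\le\hat s\le t-2b$ with
\[
\mathcal P(s)=\mathcal P(\hat s),\qquad h(\hat s,t)\le\epsilon h(s,t).
\]

\emph{Step 3: comparison.}
Let $\tau$ minimize $u_r$ over $[\hat s,t)$, and fix $U\in\U_t$. Each action in $\mathcal P(s)$ is played in a good round $r\in[\hat s,t)$. For an arm $i$, \eqref{eq:transport} and $M_t\ge M_r$ give
\[
U_i\ge u_\tau-\xi-h(\hat s,t)\sqrt{n/N_{t,i}} .
\]
For a scenario $x$, the growth bounds on $W$ and $w$ give
\[
W_{t,x}\le w_r+\xi+(t-r)\le w_{\hat s}+\xi+(t-\hat s)\le w_\tau+\xi+(t-\hat s).
\]
These bound $q_r^\top U-\nu_r^\top W_t$ from below for every good round $r\in[s,t)$. For a bad round, that quantity is at least $-n\ge G_\tau-2n$.

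Let $s'$ minimize $G$ on $[s,s+b)$, and put $\ell=t-s'\ge\max\{b,(t-s)/2\}$. Sum over $r\in[s',t)$, and apply Lemma~\ref{lem:two} and \eqref{eq:h1}:
\[
\ell G_{s'}\ge\ell G_\tau-\ell(t-\hat s)-2h(\hat s,t)h(s,t)-2E(s,t).
\]
Write $Z=h(s,t)^2/(t-s)$. By \eqref{eq:h1}, $t-\hat s\le2\epsilon h(s,t)\le4\epsilon Z$. Dividing by $\ell$ gives
\[
G_\tau\le\uG_{s+b}+8\epsilon Z+2E(s,t)/b.
\]
Finally, Lemma~\ref{lem:spike} gives $\uG_t\le G_\tau+4\epsilon Z+E(s,t)/b$.
\end{proof}

\paragraph{Lags in a smooth region.}
The next two proofs share the following setting. For $t\ge t_0$, the allocations $p_t$ lie in a compact convex set near which every $D_x$ is $C^2$. Then $\U_t=\{U_t\}$. The scores $(U_t,W_t)$ are functions of $(N_t,M_t)$ that are homogeneous of degree one, with bounded derivatives. So they change by $O(1)$ per round, as do $G_t$ and the nonnegative \emph{lags}
\[
\lambda_t(i)=u_t-U_{t,i},\qquad\lambda_t(x)=W_{t,x}-w_t .
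\]
An action has lag zero when it is played. Hence, after $t_0$, its lag is $O(\ell)$ at any time within $\ell$ rounds of a play. By definition,
\begin{equation}\label{eq:lag}
\tN^\top U_t-\tM^\top W_t=(t-s)\bigl(G_t-\bar\lambda(s,t)\bigr),\qquad
\bar\lambda(s,t)=\frac{\sum_i\tN_i\lambda_t(i)+\sum_x\tM_x\lambda_t(x)}{t-s}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Uniform sampling shows $F^*>0$. By Theorem~\ref{thm:main}, $w_t\ge tF^*/2$ for all $t\ge t_0$, for some $t_0\ge1$. Let $i$ be a most sampled arm. For every $v\in\R^d$ and $x\in\X$,
\[
v^\top V_{N_t}v\ge\frac{2w_t(\delta_x^\top v)^2}{\gamma_x^2}
\qquad\text{and}\qquad
v^\top V_{N_t}v\ge\frac{t(a_i^\top v)^2}{K\sigma_i^2}.
\]
The vectors $\delta_x$, together with any one feature, span $\R^d$. So for some $c>0$,
\begin{equation}\label{eq:eig}
w_t\ge tF^*/2\quad\Longrightarrow\quad v^\top V_{N_t}v\ge ct\|v\|^2\ \text{ for all }v .
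\end{equation}
By \eqref{eq:lin}, we are in the smooth setting above.

Put $\phi_i=\sigma_i^{-2}a_ia_i^\top$ and $\psi_x=2\gamma_x^{-2}\delta_x\delta_x^\top$. At a fixed time $t$, \eqref{eq:lin} shows that $\lambda_t(i)$ is an affine function of $\phi_i$. It also shows that
\[
\frac{\lambda_t(x)}{w_tW_{t,x}}=\frac1{w_t}-\operatorname{tr}(\psi_xV_{N_t}^{-1})
\]
is an affine function of $\psi_x$, where $w_tW_{t,x}=\Theta(t^2)$. So if a set of arms has lags $O(\ell)$, the same is true of every arm whose $\phi_i$ lies in their affine hull, and likewise for scenarios. The constants are uniform because there are finitely many sets.

The $\phi_i$ have affine dimension at most $\min\{K-1,d(d+1)/2\}$. Since $\theta^\top\psi_x\theta=2$, the $\psi_x$ have affine dimension at most $\min\{K-2,d(d+1)/2-1\}$. The sum is at most $\kappa-1$.

For $t\ge2t_0$, let $A=\lfloor(t/2)^{1/\kappa}\rfloor$. For $k=0,\dots,\kappa$, consider the two affine hulls generated by the arms and by the scenarios played in $[t-A^k,t)$. They increase with $k$, and their total dimension lies in $\{0,\dots,\kappa-1\}$. So both hulls are the same for some pair $k-1,k$. With $\ell=A^k$, this gives $\bar\lambda(t-\ell,t)=O(\ell/A)$. By Lemma~\ref{lem:two} and \eqref{eq:lag},
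\[
G_t-G_{t-\ell}\le C\ell\,t^{-1/\kappa}\le C\sum_{r=t-\ell+1}^{t}r^{-1/\kappa}.
\]
Iterate from $t=n$ until $t<2t_0$. Since $\kappa\ge2$, we get $G_n=O(n^{1-1/\kappa})$, and \eqref{eq:gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Vectors multiplied by $H$ or $J$ are restricted to $I$ or $Y$. First-order optimality and Euler's identity give
\[
Hp^*=0,\qquad Jp^*=F^*\one,\qquad J^\top\mu^*=F^*\one .
\]
Write $\osc(v)=\max_iv_i-\min_iv_i$. Suppose $\one^\top z=0$ and $J^\top z=c\one$. Multiplying by $p^*$ gives $c=0$, and then $z=0$ by (R3). Consequently
\begin{equation}\label{eq:obs}
\|z\|\le C\osc(J^\top z)\qquad\text{whenever }\one^\top z=0 .
\end{equation}

\emph{Step 1: localization.}
Let $(p',\mu')$ be any equilibrium. Then $p'$ maximizes $F(\cdot,\mu^*)$. By (R1) it is supported in $I$, and by (R2) it equals $p^*$. By (R1), $\mu'$ is supported in $Y$. It satisfies $J^\top\mu'=F^*\one$, so $\mu'=\mu^*$ by (R3).

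The equilibrium is thus unique, and Theorem~\ref{thm:main} implies $(p_t,\mu_t)\to(p^*,\mu^*)$. Eventually we are in the smooth setting, and by (R1) only actions in $I$ and $Y$ are played. The other actions have bounded counts and lags $O(t)$. Since $N_t^\top U_t=M_t^\top W_t$, it follows that
\begin{equation}\label{eq:euler}
G_t=\sum_{i\in I}p_{t,i}\lambda_t(i)+\sum_{x\in Y}\mu_{t,x}\lambda_t(x)+O(1).
\end{equation}
The derivatives of the scores are continuous and homogeneous of degree zero. Integrate them along the segment from $(N_s,M_s)$ to $(N_t,M_t)$. On the coordinates $I$ and $Y$, this gives
\begin{equation}\label{eq:taylor}
U_t-U_s=H\tN+J^\top\tM+o(1)(t-s),\qquad W_t-W_s=J\tN+o(1)(t-s).
\end{equation}
Here $o(1)\to0$ as $s\to\infty$, uniformly in $t>s$. Define $P(s,t)=\tN-(t-s)p^*$ and $Q(s,t)=\tM-(t-s)\mu^*$. The coordinates of each sum to zero.

\emph{Step 2: deviations of the experimenter lower the potential.}
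We claim that there is $c>0$ with the following property. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $s$ and all $t>s$,
\begin{equation}\label{eq:diss}
G_t-G_s\le\varepsilon(t-s)+C_\varepsilon-c\,\frac{\|P(s,t)\|^2}{t-s}.
\end{equation}
To prove this, compare \eqref{eq:lag} with $\tN^\top U_s-\tM^\top W_s\le(t-s)G_s$, using \eqref{eq:taylor}. The terms in $J$ cancel, and $\tN^\top H\tN=P^\top HP\le-c\|P\|^2$ by (R2). Thus, on every late window,
\begin{equation}\label{eq:diss0}
G_t-G_s\le\bar\lambda(s,t)+o(1)(t-s)-c\,\frac{\|P(s,t)\|^2}{t-s}.
\end{equation}
Fix an integer $A$. Among the sets of actions played in $[t-A^k,t)$ for $k=0,\dots,m$, two consecutive ones coincide. So some $\ell\le A^m$ has $\bar\lambda(t-\ell,t)=O(\ell/A)$. This is at most $\varepsilon\ell/2$ if $A$ is large.

Working backward, partition $[s,t)$ into such windows and a remainder shorter than $A^m$. On the remainder, both the change in $G$ and the ratio of $\|P\|^2$ to the length are $O(A^m)$. Sum \eqref{eq:diss0} over the other windows. If the pieces have lengths $\ell_l$ and deviations $P_l$, then $\sum_l\|P_l\|^2/\ell_l\ge\|\sum_lP_l\|^2/\sum_l\ell_l$. This proves \eqref{eq:diss}.

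\emph{Step 3: a large potential forces a deviation.}
Let $C_1$ bound the change of any lag in one round, and put $\beta=1/(4C_1)$. We claim that there is $\rho>0$ such that, whenever $s$ and $R=G_s$ are large enough,
\begin{equation}\label{eq:move}
\|P(s,t)\|>\rho R\quad\text{for some }t\in(s,s+T],\qquad T=\lfloor\beta R\rfloor .
\end{equation}
Suppose not, with $\rho$ small compared with $\beta\min_{i\in I}p_i^*$. Then each arm in $I$ is played in every subinterval of $[s,s+T)$ longer than $2\rho R/\min_{i\in I}p_i^*$. Its lags at times $s$ and $s+T$ are therefore $O(\rho R+1)$. So $\osc(U_{s+T}-U_s)=O(\rho R+1)$ on $I$. By \eqref{eq:taylor},
\[
U_{s+T}-U_s=HP(s,s+T)+J^\top Q(s,s+T)+TF^*\one+o(1)T .
\]
Now \eqref{eq:obs} gives $\|Q(s,s+T)\|=O(\rho R+1)+o(1)T$, with constants independent of $\rho$.

On the other hand, for small $\rho$ and large $R$, \eqref{eq:euler} shows that some $x\in Y$ has $\lambda_s(x)\ge R/2$. By the choice of $\beta$, this scenario is not played in $[s,s+T)$. Hence $\|Q(s,s+T)\|\ge\mu_x^*T$. The two bounds contradict each other for small $\rho$ and large $s$ and $R$. This proves \eqref{eq:move}.

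\emph{Step 4: the potential is bounded.}
Take $\varepsilon=c\rho^2/(2\beta^2)$. At the time $t$ given by \eqref{eq:move}, inequality \eqref{eq:diss} yields
\[
G_t-G_s\le C_\varepsilon-c\rho^2R/(2\beta).
\]
So there is $R_1$ such that every late $s$ with $G_s\ge R_1$ is followed, within $\beta G_s$ rounds, by a time $t$ with $G_t\le G_s$. Starting from a late time, move from $s$ to this $t$ if $G_s\ge R_1$, and to $s+1$ otherwise. The potential is bounded along the resulting times, so their spacings are bounded too. Hence $G_n=O(1)$ for all $n$, and $\Gap_n=O(1/n)$.

\emph{Step 5: the iterates.}
By \eqref{eq:euler}, all lags in $I$ and $Y$ are bounded. Let $v$ and $z$ be the restrictions of $p_n-p^*$ and $\mu_n-\mu^*$ to $I$ and $Y$. The omitted coordinates are $O(1/n)$. Taylor expansion of $U_n/n$ and $W_n/n$ gives
\[
|\one^\top v|+|\one^\top z|+\osc(Hv+J^\top z)+\osc(Jv)=O(1/n)+o(\|v\|+\|z\|).
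\]
The left side is a norm in $(v,z)$. Indeed, if it vanishes, then $0=v^\top(Hv+J^\top z)=v^\top Hv$. So $v=0$ by (R2), and $z=0$ by \eqref{eq:obs}. Therefore $\|v\|+\|z\|=O(1/n)$.

\emph{Step 6: unstructured BAI is regular.}
Let the means be $\theta_i$, with arm $1$ best. Write $\mathrm{kl}(\cdot,\cdot)$ for the divergence and $\mathrm{Var}(\cdot)$ for the variance as functions of the mean. Then
\[
D_x(p)=p_1\mathrm{kl}(\theta_1,y_x)+p_x\mathrm{kl}(\theta_x,y_x),\qquad y_x=\frac{p_1\theta_1+p_x\theta_x}{p_1+p_x}.
\]
Take any equilibrium. Since $F^*>0$, $p^*$ has full support. Then $\mu_x^*\mathrm{kl}(\theta_x,y_x)=\partial_{p_x}F=F^*$, so $\mu^*$ has full support as well. Thus (R1) is vacuous. The columns $2,\dots,K$ of $J$ form a diagonal matrix with positive diagonal, which gives (R3).

Using $\partial_y\mathrm{kl}(\theta,y)=(y-\theta)/\mathrm{Var}(y)$, we compute
\[
v^\top\nabla^2D_x(p)\,v=-\frac{(\theta_1-\theta_x)^2(v_1p_x-v_xp_1)^2}{(p_1+p_x)^3\,\mathrm{Var}(y_x)} .
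\]
So $v^\top Hv<0$ unless $v$ is a multiple of $p^*$, which gives (R2). Finally, at this interior equilibrium the derivative of $F$ vanishes along both simplices. Hence $F(p_n,\mu_n)-F^*=O(1/n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\mathcal F_t$ be the history before round $t$, and let $\bar y_{t,i}$ be the sample mean of arm $i$. Almost surely, each sample mean converges, and its limit is $a_i^\top\theta$ if arm $i$ is pulled infinitely often. We have
\begin{equation}\label{eq:ls}
\bar\theta_t-\theta=\sum_i\bigl(N_{t,i}\sigma_i^{-2}V_t^{-1}a_i\bigr)(\bar y_{t,i}-a_i^\top\theta).
\end{equation}
By \eqref{eq:stewart}, the coefficient vectors are uniformly bounded, so $\bar\theta_t$ is bounded along the path. For fixed $\delta\ne0$, the vector $\zeta_{N_t}(\delta)$ is bounded for the same reason: it minimizes $\zeta^\top V_t\zeta$ on the hyperplane $\delta^\top\zeta=1$.

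\emph{Step 1: the posterior concentrates.}
By L\'evy's conditional Borel--Cantelli lemma, almost surely every arm with $\sum_t\mathbb P(i_t=i\mid\mathcal F_t)=\infty$ is pulled infinitely often. Fix a path with this property and those above. The conditional probabilities are functions of the history, and we bound them along this path.

Let $S$ be the span of the features of the arms pulled infinitely often. The matrices $V_t^{-1}$ decrease to a limit $\Sigma$, and $\ker\Sigma=S$. Indeed, $a_i^\top V_t^{-1}a_i\le\sigma_i^2/N_{t,i}$ gives $S\subseteq\ker\Sigma$. Conversely, for nonzero $v\perp S$, the quantity $v^\top V_tv$ is bounded and $\delta^\top V_t^{-1}\delta\ge(\delta^\top v)^2/v^\top V_tv$. It follows that
\begin{equation}\label{eq:orth}
a_i^\top\zeta_{N_t}(\delta)\to0\qquad\text{whenever }a_i\in S\text{ and }\delta\notin S .
\end{equation}

Suppose $S\ne\R^d$, and fix a nonzero $v\perp S$. The numbers $a_i^\top v$ are not all equal, since at least one is zero and at least one is not. So the maximizers of $a_i^\top v$ and of $-a_i^\top v$ form disjoint sets. Choose $v_t\in\{v,-v\}$ so that the set $\mathcal T_t$ of maximizers of $a_i^\top v_t$ has $\widehat M_t$-mass at most $t/2$. For a constant $R$, consider the event
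\[
\|\hat\theta_t-\bar\theta_t-Rv_t\|_{V_t}\le1 .
\]
Its $\Pi_t$-probability is bounded away from zero, because $\|Rv\|_{V_t}$ is bounded in $t$.

On this event, $\hat\theta_t=Rv_t+O(1)$, uniformly in $R$ and $t$. So for large $R$ we have $j_t\in\mathcal T_t$. For $x\in\mathcal T_t$, we then have $\hat\delta_x^\top\hat\theta_t=O(1)$. For $x\notin\mathcal T_t$, we have $\hat\delta_x\notin S$ and $\hat\delta_x^\top\hat\theta_t=\Theta(R)$. Since the features span $\R^d$, the sum $\sum_i(a_i^\top\zeta)^2$ is bounded away from zero on each hyperplane $\hat\delta_x^\top\zeta=1$. With \eqref{eq:orth}, we obtain, whatever $x_t$ is,
\[
\max_i\widehat U_{t,i}\ge cR^2t,\qquad\max_{i:\,a_i\in S}\widehat U_{t,i}\le\bigl(C+o(1)R^2\bigr)t ,
\]
where $c>0$ and $C$ do not depend on $R$.

Fix $R$ large, with $cR^2>2C$. In every late round, an arm outside $S$ is then pulled with conditional probability bounded away from zero. So one such arm is pulled infinitely often, a contradiction. Hence $V_t^{-1}\to0$. In \eqref{eq:ls}, the coefficients of the finitely sampled arms now tend to zero, so $\bar\theta_t\to\theta$.

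\emph{Step 2: most rounds are accurate.}
For large $t$, the best arm of $\bar\theta_t$ is $I^*$. Put $\overline W_{t,x}=(\delta_x^\top\bar\theta_t/\gamma_x)^2\,W_{t,x}$. Under $\Pi_t$, arm $x$ beats $I^*$ with probability
\[
\pi_{t,x}=\Phi\bigl(-(2\overline W_{t,x})^{1/2}\bigr),
\]
where $\Phi$ is the standard normal distribution function. The function $e^{z^2/2}\Phi(-z)$ is decreasing. So, given $\mathcal F_t$ and $j_t=I^*$, the probability that $x_t=x$ is at most
\[
\frac{\pi_{t,x}}{\max_{x'}\pi_{t,x'}}\le\exp\Bigl(\min_{x'}\overline W_{t,x'}-\overline W_{t,x}\Bigr).
\]
By Borel--Cantelli, all but finitely many rounds with $j_t=I^*$ satisfy $\overline W_{t,x_t}\le\min_x\overline W_{t,x}+2\log t$.

Let $\varepsilon_t=\|\bar\theta_t-\theta\|+\|\hat\theta_t-\theta\|$. There is $\varepsilon_0>0$ such that $\varepsilon_t\le\varepsilon_0$ implies $j_t=I^*$. In that case, \eqref{eq:lin} gives
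\[
\widehat U_{t,i}=\sum_{x\in\X}\widehat M_{t+1,x}(\delta_x^\top\hat\theta_t/\gamma_x)^2\,\partial_iD_x(N_t).
\]
Thus every late round with $\varepsilon_t\le\varepsilon_0$ is $\xi_t$-accurate, where
\begin{equation}\label{eq:xi}
\xi_t=O\bigl(t\varepsilon_t+\log t+\widehat M_{t,I^*}\bigr).
\end{equation}

For each $\varepsilon>0$, Step~1 gives $\mathbb P(\varepsilon_t>\varepsilon\mid\mathcal F_t)\to0$. By the strong law for bounded martingale differences, the rounds with $\varepsilon_t>\varepsilon$ have density zero. In particular $\widehat M_{t,I^*}=o(t)$, since $x_t=I^*$ requires $j_t\ne I^*$. So for each fixed $\eta\in(0,1]$, the hypothesis of Theorem~\ref{thm:robust} holds for all large $n$. Letting $\eta\downarrow0$ shows that $\Gap_n\to0$ almost surely.

\emph{Step 3: the rate.}
Now \eqref{eq:eig} gives $\|V_t^{-1}\|=O(1/t)$. By the law of the iterated logarithm, $N_{t,i}|\bar y_{t,i}-a_i^\top\theta|=O(\sqrt{t\log t})$. Also, $\|\hat\theta_t-\bar\theta_t\|_{V_t}^2$ has the $\chi^2_d$ law, so it is $O(\log t)$ almost surely. With \eqref{eq:ls}, these give $\varepsilon_t=O(\sqrt{\log t/t})$.

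Hence $\widehat M_{t,I^*}$ is bounded. By \eqref{eq:xi}, every late round is $O(\sqrt{t\log t})$-accurate. Theorem~\ref{thm:robust}, with $\eta$ a large multiple of $\sqrt{\log n/n}$ and $m+1=2K$, gives the stated rate.

Finally, $\Pi_n(\Alt(\theta))$ lies between $\max_x\pi_{n,x}$ and $K\max_x\pi_{n,x}$. Since $\min_x\overline W_{n,x}/n\to F^*>0$ and $-\log\Phi(-z)\sim z^2/2$, the second claim follows.
\end{proof}

\section{Conclusion}

FWSP needs no modification to converge at a polynomial rate on pure-exploration tasks well beyond BAI. In unstructured BAI its allocation converges at the best possible rate, and in linear BAI its posterior-sampling version attains the exponent $F^*$.

Three questions remain. First, our upper bound for linear BAI does not match the lower bound of Example~\ref{ex:slow}, so the exact worst-case exponent is open. Second, the constants in Theorems~\ref{thm:linear} and~\ref{thm:regular} are not explicit. Third, Theorem~\ref{thm:learn} is an almost-sure statement, and we have not bounded the expected sample complexity at fixed confidence.

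\end{document}
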